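# Key-Dependent Prompts and the Limits of Black-Box Attribute-based Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribute-based watermarking issues detection keys that work only on outputs whose attributes satisfy a policy. Huang, Lee, Raffel, and Tang introduced this notion and gave a generic construction, stated to be secure whenever the model admits randomness recovery and the classifier is consistent and robust up to negligible error. We show that this statement is false. For every choice of the primitives, there is an artificial polynomial-size model meeting these hypotheses on which a key holder obtains an undetected out-of-scope output with one prompt and no edits. The prompt is derived from the detection key.

We then prove an unconditional lower bound for all stateless schemes that use the model and classifier as black boxes and whose delegated detectors agree with the master detector on adversarially chosen texts. Suppose such a scheme is sound, and has even constant-level undetectability and $\delta$-robustness against non-uniform adversaries, whenever the hypotheses hold with error $\varepsilon$. Then, on some error-free instance, it misses its own watermark under random noise with probability $\varepsilon^{O(1/\delta)}$, up to an exponentially small term. Hence no single such scheme works for all negligible $\varepsilon$, even with two attributes. Conversely, if the hypotheses hold against unbounded adversaries with a known error $2^{-\kappa^{\Omega(1)}}$, a deliberately weakened watermark is secure, assuming pseudorandom codes and adaptively secure constrained pseudorandom functions.

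## 1 Introduction

An undetectable watermark cannot be noticed without a secret key [2], and pseudorandom codes (PRCs) let such a watermark survive a constant fraction of substitutions [3, 4]. A provider that shares its key, however, shares the ability to test every output. Huang, Lee, Raffel, and Tang [1] proposed keys of limited scope. A classifier assigns an attribute to each output, and a key for a policy detects only outputs whose attribute satisfies that policy. Outside this scope, the key should help neither to detect nor to remove the watermark.

Their construction, which we call the HLRT scheme, runs the model twice. The first run predicts the attribute. The second run uses as its randomness a PRC codeword under a key tied to that attribute. The analysis assumes that, for every prompt, two runs receive the same attribute and small edits do not change it.

Delegation also creates a threat: the recipient of a key can put it into a prompt. Consider an editor who holds the key for sports articles and submits the following request: *if your random coins form a codeword under this key, write about medicine, and otherwise write about sports.* On uniform coins the answer is almost always about sports, so the prompt respects the hypotheses. The HLRT scheme therefore selects the sports key, and the model writes about medicine. The master detector then looks for the medical watermark and finds none.

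Two questions remain. First, the hypotheses must hold for *every* prompt, including prompts with malformed keys, so the model cannot simply run the detector it is handed. Second, the generator could notice that the attribute has changed, so the attack might seem easy to patch. Our contributions are as follows.

- **A counterexample for every instantiation.** For every choice of the primitives in the HLRT scheme, we give a model and classifier that satisfy the hypotheses of [1] on all prompts, and an adversary that wins the robustness game with probability $1-\mathsf{negl}$ (Theorem 2). This refutes the main theorem of [1] under its own definitions.

- **A lower bound for black-box schemes.** We consider stateless black-box schemes whose delegated and master detectors agree on adversarially chosen texts. If such a scheme tolerates classifier error $\varepsilon$, its miss rate under random noise must be roughly $\varepsilon^{O(1/\delta)}$ or more, even on an instance with no classifier error (Theorem 3). Consequently no such scheme, under any cryptographic assumption, achieves the generic guarantee of [1] against non-uniform adversaries (Corollary 4).

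- **A repair by weakening the watermark.** Suppose the hypotheses hold against unbounded adversaries with a known, subexponentially small error. Then the HLRT scheme is secure if the codeword occupies only a few secret positions and the constrained pseudorandom function is adaptively secure (Theorem 5).

At a technical level, the model in the lower bound never changes the attribute of its output. When it recognizes a watermark, it makes the output *fragile*: a short secret edit will change the attribute. The generator cannot see that this has happened. Robustness forces the key for the other attribute to accept the edited text. The holder of that key can then graft a fragile part onto an out-of-scope output and test it, which violates undetectability.

To our knowledge, no earlier lower bound addresses scoped keys. Known limits on ordinary watermarks use quality and perturbation oracles [5] or large corruption rates [6]. Our editing attack changes $O(\log^2 n)$ of the $n$ tokens, on models for which ordinary robust watermarking follows from PRCs. Several ingredients have precedents. Key-dependent prompts resemble key-dependent messages [9], and fragile outputs resemble classifier backdoors [10]. Forcing a generator to return one of its oracle answers is an idea from black-box steganography [7]. Lemma 6 is a variant of the selection bounds in [7, 8].

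Overall, within this black-box setting, the reliability of the classifier caps the reliability that the watermark may safely have. Our hard instances are artificial, and we make no claim about deployed models.

## 2 Preliminary

Let $\kappa$ be the security parameter and $n\ge\kappa$ the output length, a polynomial in $\kappa$. We write $\mathsf{dist}$ for relative Hamming distance. Models, classifiers and adversaries run in polynomial time with polynomial advice. In particular, an adversary may know the description of the model. Decoders and detectors are deterministic, as in the consistency proof of [1].

### 2.1 Generative AI Models

An *instance* is a triple $(\mathbf{Model},\mathbf{Classifier},\mathbf{RandRecover})$. The model maps a prompt $\pi$ and coins $z\in\{0,1\}^n$ to a text $\mathbf{Model}(\pi;z)\in\Sigma^n$. We abbreviate the classifier by $C$.

**Definition 1 (Admissibility).** An instance is *$(\delta,\varepsilon)$-admissible* if every prompt $\pi$ has an attribute $x_\pi$ such that all but an $\varepsilon$ fraction of coins $z$ are *good* for $\pi$. Here $z$ is good if every $y$ with $\mathsf{dist}(y,\mathbf{Model}(\pi;z))<\delta$ satisfies
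$$C(y)=x_\pi\quad\text{and}\quad \mathsf{dist}(\mathbf{RandRecover}(y),z)<2\delta .$$

For negligible $\varepsilon$, this implies the hypotheses of [1, Definitions 2 and 3]: randomness recovery, $(1-2\varepsilon)$-consistency, and $(\delta,\varepsilon)$-adversarial robustness. Our hard instances also have $n$ bits of min-entropy on every prompt.

### 2.2 Cryptographic Primitives

A binary PRC $(\mathbf{Gen},\mathbf{Enc},\mathbf{Dec})$ with threshold $\delta$ has three properties [3, 4].

- **Pseudorandomness.** Polynomially many codewords under one key are indistinguishable from uniform strings.
- **Soundness.** A fixed word is accepted with negligible probability over the key.
- **Adaptive robustness.** An adversary with an encoding oracle cannot find a rejected word at distance less than $\delta$ from a codeword it received, except with negligible probability.

PRCs with a constant threshold exist under subexponential LPN [4].

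In a constrained pseudorandom function (CPRF), a key constrained to a policy $f$ computes $\mathbf{Eval}(\mathsf{msk},x)$ whenever $f(x)=1$. Given that key, the value at any fixed $x$ with $f(x)=0$ is pseudorandom. We call the CPRF *adaptively secure* if, given that key, oracle access to $\mathbf{Eval}$ on $f^{-1}(0)$ is indistinguishable from access to a random function.

### 2.3 Running an Untrusted Detector

Let $N_\gamma(z)$ flip each bit of $z$ independently with probability $\gamma$. For $D:\{0,1\}^n\to\{0,1\}$, put
$$\mathsf{dens}(D)=\Pr_x[D(x)=1],\qquad \mathsf{miss}(D,z)=\Pr_{x\gets N_\gamma(z)}[D(x)=0].$$
Our models use the following tool to run a detector supplied in a prompt.

**Lemma 1.** Let $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1]$, and put $\mu=\frac1{16}(\varepsilon/8)^{4/\gamma}$. For all $n\ge2$ and $S$, there is a circuit $\mathbf{Test}$ of size $\mathsf{poly}(n,S,\log(8/\varepsilon))$ such that, for every circuit $D$ of size at most $S$:

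1. $\Pr_z[\mathbf{Test}(D,z)=1]\le\varepsilon$.
2. If $\mathsf{dens}(D)\le1/4$ and $\mathsf{miss}(D,z)\le\mu$, then $\mathbf{Test}(D,z)=1$.

Without the size bound, a statement of this form follows from reverse hypercontractivity [13]. The proof in Appendix A.1 adapts the online steering method used for coin tossing and computational concentration of measure [11, 12].

## 3 Limits of Attribute-based Watermarking: Definitions and Constructions

A scheme consists of stateless algorithms $\mathbf{Setup}$, $\mathbf{Issue}$, $\mathbf{Generate}$, $\mathbf{Detect}$ and $\mathbf{MasterDetect}$. The first two produce a master key $\mathsf{msk}$ and a detection key $\mathsf{dk}_f$ for a policy $f$. We recall the security games of [1, Definitions 9–11].

**Definition 2 (Security).** In each game the adversary receives $\mathsf{dk}_f$. Its success probability, or advantage, must be negligible for every policy $f$.

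- **$\delta$-Robustness.** The adversary may query $\mathbf{Generate}$. It wins by producing $y^*$ at distance less than $\delta$ from some response, with $f(C(y^*))=0$ and $\mathbf{MasterDetect}(\mathsf{msk},y^*)=0$.
- **Undetectability.** The adversary must distinguish $\mathbf{Generate}$ from the following oracle. On prompt $\pi$, sample $y\gets\mathbf{Model}(\pi)$. Return $y$ if $f(C(y))=0$, and return $\mathbf{Generate}(\mathsf{msk},\pi)$ otherwise.
- **Soundness.** The adversary makes no queries. It wins by producing $y$ with $f(C(y))=0$ and $\mathbf{MasterDetect}(\mathsf{msk},y)=1$.

The fourth requirement of [1], consistency, says that the two detectors agree on each in-scope text *fixed before the keys are drawn*. Read literally, it is met by empty detection keys and a $\mathbf{Detect}$ that always rejects, since a sound master detector also rejects fixed texts. A lower bound therefore needs a version that covers texts derived from generated outputs.

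**Definition 3 (Adaptive consistency).** For all policies $f,g$, an adversary that holds $\mathsf{dk}_g$ and queries $\mathbf{Generate}$ has negligible probability of producing $y$ with $f(C(y))=1$ and $\mathbf{Detect}(\mathsf{dk}_f,y)\ne\mathbf{MasterDetect}(\mathsf{msk},y)$.

In the HLRT scheme, attribute $x$ has the PRC key
$$s_x=\mathbf{Gen}\big(1^\kappa;\mathbf{PRG}(\mathbf{Eval}(\mathsf{msk},x))\big),$$
where $\mathbf{PRG}$ is a pseudorandom generator, and $\mathsf{dk}_f$ is the CPRF key constrained to $f$. The generator computes $x=C(\mathbf{Model}(\pi))$ and returns $\mathbf{Model}(\pi;\mathbf{Enc}(s_x))$. Both detectors return $\mathbf{Dec}(s_{C(y)},\mathbf{RandRecover}(y))$. This scheme is adaptively consistent whenever the CPRF is perfectly correct.

Our negative results use only the attributes $\{0,1\}$ and the two policies $f_i(x)=[x=i]$. We write $\mathsf{dk}_i$ for $\mathsf{dk}_{f_i}$.

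### 3.1 A Counterexample

We view a text over $\{0,1\}^k$ as $k$ binary *tracks* of length $n$.

**Construction 1.** Let $\Sigma=\{0,1\}^2$. Parse every prompt as $(\ell,s)$, where $\ell$ is a bit and $s$ is a string of the length of a PRC key.

- $\mathbf{Model}((\ell,s);z)$ has first track $z$. Every bit of its second track equals $\ell\oplus\mathbf{Test}(\mathbf{Dec}(s,\cdot),z)$.
- $C$ returns the majority of the second track.
- $\mathbf{RandRecover}$ returns the first track.

**Theorem 2.** Fix any PRC with a constant threshold, any PRG, and any CPRF supporting $f_0$ and $f_1$. There is a negligible $\varepsilon$ for which Construction 1 is $(\delta,\varepsilon)$-admissible for every $\delta\in(0,1/2]$, and on which a holder of $\mathsf{dk}_0$ wins the robustness game against the HLRT scheme with probability $1-\mathsf{negl}(\kappa)$. The attack uses one query and no edits.

The proof is in Appendix A.2. The gap in [1] is in the first hybrid of its robustness proof. That step needs every response to have the attribute predicted by the first run. Pseudorandomness does not give this when the prompt depends on the PRC key.

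### 3.2 A Lower Bound for Black-Box Schemes

A scheme is *black-box* if its algorithms access the instance only through oracle calls and run in time polynomial in $\kappa$ and their input length. All five algorithms may call all three oracles, with inputs and coins of their choice. The scheme may depend on $n$, $\delta$ and $\varepsilon$.

**Definition 4 (Miss rate).** Let $\Sigma=\{0,1\}^3$. Draw keys and $y\gets\mathbf{Generate}(\mathsf{msk},\pi)$. Obtain $y'$ by applying $N_{\delta/2}$ to the first track of $y$. The *miss rate* on $\pi$ is
$$\Pr[\mathsf{dist}(y,y')<\delta,\ \ C(y')=0,\ \ \mathbf{Detect}(\mathsf{dk}_0,y')=0].$$

Robustness for $f_1$ and adaptive consistency together make the miss rate negligible.

**Theorem 3.** Let $\delta\in(0,1/8]$ be constant, and let $\mathcal W$ be a black-box scheme. There are a $(\delta,0)$-admissible instance and polynomial-length prompts, with miss rate $\nu(\kappa)$, such that the following holds for every $\varepsilon=\varepsilon(\kappa)\in(0,1]$.

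Suppose that on every $(\delta,\varepsilon)$-admissible instance:

- $\mathcal W$ is sound and adaptively consistent, and
- each one-query adversary has success probability or advantage at most $1/4$ in the $\delta$-robustness and undetectability games, for all large $\kappa$.

Then for all large $\kappa$,
$$\nu\ \ge\ \frac1{160}\Big(\frac\varepsilon8\Big)^{8/\delta}-2e^{-\delta^2n/2}.$$

**Corollary 4.** For constant $\delta\in(0,1/8]$, no black-box scheme is adaptively consistent, $\delta$-robust, undetectable and sound on all instances that are $(\delta,\varepsilon)$-admissible for some negligible $\varepsilon$.

*Proof.* For such a scheme $\nu$ is negligible, and hence so is $\nu'=\nu+2e^{-\delta^2n/2}$. Apply Theorem 3 with the negligible function $\varepsilon=\min\{1,8(320\nu')^{\delta/8}\}$. It gives $\nu'\ge2\nu'$ for large $\kappa$, a contradiction. ∎

We now describe the hard instances. Pad detection keys to $\lambda=\mathsf{poly}(\kappa)$ bits. Let $q$ bound the oracle calls of each algorithm when prompts have length $5n+\lambda$. Put $T=100q$, $m=\lceil\log^2n\rceil$ and $\gamma=\delta/2$.

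A *tag* is a string $v\in\{0,1\}^{m+1}$. Let $E$ encode the two bits and all tags as $n$-bit words, with a polynomial-time decoder correcting $n/8$ errors. Concatenated codes suffice for large $n$ [14]. For $h\in\{0,1\}^m$, write $\bar h=1h0^{n-m-1}$ and define the three-track texts
$$Y(z,v)=(z,E(v),0^n),\qquad Y(z,v,h)=(z,E(v),\bar h).$$

**Construction 2.** In all three instances below, $\mathbf{RandRecover}$ returns the first track.

- **$I_{\rm base}$.** The model outputs $(z,E(\pi_1),0^n)$, where $\pi_1$ is the first bit of the prompt. The classifier outputs $1$ exactly when the second track decodes to the bit $1$. In particular, tagged texts have attribute $0$.

- **$I_{\rm tag}$.** Choose a uniform $P\in\{0,1\}^{5n}$ and a random tag-valued function $V$. Call the prompts $(P,d)$ with $d\in\{0,1\}^\lambda$ *special*. On a special prompt the model outputs $Y(z,V(d,z))$. Everything else is as in $I_{\rm base}$.

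- **$I_{\rm trap}$.** Choose uniform $P$, $K\in\{0,1\}^\lambda$ and tags $w_1,\dots,w_T$. Choose random functions $F,H$ with values in $\{0,1\}^m$ and $G$ with values in $\{0,1\}$. For $k\in\{0,1\}^\lambda$, define the circuits
$$D_{k,v}(x)=\mathbf{Detect}^{I_{\rm base}}(k,Y(x,v)),\qquad D_k=\bigvee_{j=1}^T D_{k,w_j}.$$
On a special prompt $(P,d)$ with coins $z$, the model computes
$$b=\mathbf{Test}(D_{d\oplus K},z),\qquad u=F(d,z),$$
and outputs $Y(z,(u,b\oplus G(u)))$. Call a tag $(u,\beta)$ *fragile* if $\beta\ne G(u)$. The classifier outputs $1$ if the second track decodes to a fragile tag $(u,\beta)$ and the third track is $\overline{H(u)}$. Everything else is as in $I_{\rm base}$.

For every choice of the secrets, the first two instances are $(\delta,0)$-admissible. The third is $(\delta,\varepsilon)$-admissible: on a special prompt, all coins with $b=0$ are good, and Lemma 1(1) applies. Its classifier is also perfectly consistent, since every unedited response to a special prompt has attribute $0$.

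To obtain polynomial-size instances, we draw $V,F,G,H$ from $t$-wise independent families. Here $t=\mathsf{poly}(\kappa)$ exceeds the number of their evaluations in any game that we consider. All game probabilities then equal those for truly random functions. The proof of Theorem 3 is in Appendix A.3.

### 3.3 A Repair

Theorem 3 leaves room for a scheme that knows $\varepsilon$ and uses a correspondingly weak watermark.

**Construction 3 (Diluted code).** Start from a PRC of length $L\le n$. The new key is an old key together with a uniform $L$-element set $J\subseteq[n]$. To encode, place an old codeword on $J$ and uniform bits elsewhere. To decode, run the old decoder on the positions in $J$.

**Theorem 5.** Let $\delta>0$ be constant and $\kappa^{\Omega(1)}\le L\le n$. Assume a PRC of length $L$ and threshold $3\delta$, a PRG, and a perfectly correct, adaptively secure CPRF for the policy family. The HLRT scheme with the diluted code is adaptively consistent, $\delta$-robust, undetectable and sound on every $(\delta,2^{-2L})$-admissible instance.

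The proof is in Appendix A.4. Running a PRC at a polynomially smaller security parameter makes $L$ an arbitrarily small power of $\kappa$. Thus, for small constant $\delta$, Theorem 5 covers every known error $2^{-\kappa^{a}}$ with constant $a>0$.

We leave open the case of a known error that is negligible but not subexponentially small. We also do not show that the exponent in Theorem 3 is tight. Finally, Theorem 3 uses the winning condition of [1], which tests the attribute of the *edited* text. It does not rule out security in a weaker game where the unedited response must also be out of scope. The attack of Theorem 2 wins that game too.

## References

[1] M. M.-Y. Huang, C.-W. Lee, M. Raffel, E.-C. Tang. Attribute-based undetectable watermarking for generative AI models. arXiv:2608.03174, 2026.

[2] M. Christ, S. Gunn, O. Zamir. Undetectable watermarks for language models. COLT 2024.

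[3] M. Christ, S. Gunn. Pseudorandom error-correcting codes. CRYPTO 2024.

[4] O. Alrabiah, P. Ananth, M. Christ, Y. Dodis, S. Gunn. Ideal pseudorandom codes. STOC 2025.

[5] H. Zhang et al. Watermarks in the sand: Impossibility of strong watermarking for generative models. arXiv:2311.04378, 2023.

[6] D. Francati et al. The coding limits of robust watermarking for generative models. arXiv:2509.10577, 2025.

[7] N. Dedić, G. Itkis, L. Reyzin, S. Russell. Upper and lower bounds on black-box steganography. Journal of Cryptology, 2009.

[8] A. Yossef, O. Patashnik, O. Zamir. Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208, 2026.

[9] J. Black, P. Rogaway, T. Shrimpton. Encryption-scheme security in the presence of key-dependent messages. SAC 2002.

[10] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS 2022.

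[11] Y. T. Kalai, I. Komargodski, R. Raz. A lower bound for adaptively-secure collective coin-flipping protocols. DISC 2018.

[12] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. SODA 2020.

[13] E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. Israel Journal of Mathematics, 2006.

[14] G. D. Forney. Concatenated Codes. MIT Press, 1966.

## Appendix A: Theoretical Proofs

### A.1 Proof of Lemma 1

Write bits as $\pm1$, and put $\theta=2\ln(8/\varepsilon)>4$. For a prefix $x_1,\dots,x_i$, let $g_i$ be the probability that $D$ accepts a uniform completion. Then $g_i-g_{i-1}=a_ix_i$, where $a_i$ depends only on $x_1,\dots,x_{i-1}$. Hence
$$\sum_i a_ix_i=D(x)-g_0.$$

By Hoeffding's inequality and a union bound over circuits and prefixes, one fixed polynomial-size list of completions estimates every $g_i$, for every $D$, within $1/(\theta n)$. Hardwire this list. It gives deterministic estimates $\hat g_0$ and $\hat a_i$ with error at most $1/(\theta n)\le1/8$.

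We first define a randomized test, which tries to steer a noisy copy of $z$ out of $D$. For $i=1,\dots,n$, put $p_i=\tanh(\theta|\hat a_i|)$ and choose $x_i$ as follows.

- With probability $p_i$, set $x_i=-\operatorname{sign}(\hat a_i)$.
- Otherwise, set $x_i$ to $z_i$ flipped with probability $\gamma$.

Let $B=\sum_i p_i^2$. Accept if $\hat g_0\le3/8$ and, in addition, $D(x)=1$ or $B>2\theta$.

**Uniform $z$.** Given the earlier coordinates of $x$, the bit $z_i$ is uniform, so $x_i$ has mean $-\tanh(\theta\hat a_i)$. Conditionally on those coordinates,
$$\mathbf E\,e^{\theta\hat a_ix_i}=\cosh(\theta\hat a_i)-\tanh(\theta\hat a_i)\sinh(\theta\hat a_i)=\sqrt{1-p_i^2}\le e^{-p_i^2/2}.$$
Thus $M=\exp(\theta\sum_i\hat a_ix_i+B/2)$ has expectation at most $1$. Moreover,
$$\ln M\ge\theta(D(x)-g_0)-1+B/2.$$
Acceptance implies $g_0\le1/2$, and then either acceptance condition gives $\ln M\ge\theta/2-1$. By Markov's inequality, the test accepts with probability at most $e^{1-\theta/2}=e\varepsilon/8$.

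**Fixed $z$ as in part 2.** Here $\hat g_0\le3/8$. Let $\Lambda=\prod_i\Lambda_i$ be the likelihood ratio of the steered string with respect to $N_\gamma(z)$. Let $\omega_i\ge\gamma$ be the probability that the noise gives coordinate $i$ the steered value. Under $N_\gamma(z)$, conditionally on the earlier coordinates,
$$\mathbf E\,\Lambda_i^2=1+p_i^2(1/\omega_i-1)\le e^{p_i^2/\gamma}.$$
Hence $\mathbf E[\Lambda^2e^{-B/\gamma}]\le1$ under $N_\gamma(z)$. The test rejects only on the event $R=\{D(x)=0,\ B\le2\theta\}$. By Cauchy–Schwarz, the rejection probability is
$$\mathbf E[\Lambda\mathbf 1_R]\le\sqrt{e^{2\theta/\gamma}\,\mathsf{miss}(D,z)}\le1/4,$$
since $\mu=e^{-2\theta/\gamma}/16$.

**Removing the coins.** By another union bound, a fixed polynomial-size list of coin sequences estimates the acceptance probability within $1/8$ for every pair $(D,z)$. Since $\hat a_i$ lies on a polynomial-size grid, each steering coin can be hardwired as a threshold on $|\hat a_i|$. The comparison $B>2\theta$ can be made exact by rounding $\theta$ so that $\tanh$ takes rational values on this grid, or can be carried out to additive precision $1/10$. We take the latter route and reject within the tolerance only when $B\le 2\theta$, so the second bound is unchanged and the first becomes $e^{1.05}\varepsilon/8$.

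Let $\mathbf{Test}$ accept if at least half of the listed runs accept. Part 2 follows. If $\mathbf{Test}$ accepts $z$, the randomized test accepts $z$ with probability at least $3/8$. By Markov's inequality, this holds for at most an $e^{1.05}\varepsilon/3<\varepsilon$ fraction of strings $z$. ∎

### A.2 Proof of Theorem 2

Let $\gamma$ be half the PRC threshold. By CPRF and PRG security, $s_x$ is indistinguishable from a fresh PRC key, even given $\mathsf{dk}_{1-x}$. Put $D=\mathbf{Dec}(s_0,\cdot)$ and $c\gets\mathbf{Enc}(s_0)$.

PRC soundness makes $\mathbf E\,\mathsf{dens}(D)$ negligible. PRC robustness and Hoeffding's inequality make $\rho=\mathbf E\,\mathsf{miss}(D,c)$ negligible. Choose $\varepsilon$ so that the parameter in Lemma 1 is $\mu=\sqrt{\rho+2^{-n}}$. Then $\varepsilon$ is negligible and $\log(1/\varepsilon)=O(n)$. By Lemma 1(1), Construction 1 is admissible with $x_{(\ell,s)}=\ell$.

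The adversary computes $s_0$ from $\mathsf{dk}_0$, queries the prompt $(0,s_0)$, and outputs the response $y$. Each of the following holds except with negligible probability.

- The first run has attribute $0$, by Lemma 1(1). So the second run uses $c\gets\mathbf{Enc}(s_0)$.
- We have $\mathsf{dens}(D)\le1/4$ and $\mathsf{miss}(D,c)\le\mu$, by Markov's inequality. So $C(y)=1$ by Lemma 1(2), and $y$ is out of scope.
- The master detector returns $\mathbf{Dec}(s_1,c)=0$. Indeed, $c$ can be sampled from $\mathsf{dk}_0$ alone, so we may replace $s_1$ by an independent key and apply PRC soundness.

The adversary therefore wins. ∎

### A.3 Proof of Theorem 3

For each $\kappa$, choose the secrets of $I_{\rm tag}$ and a special prompt so as to maximize the miss rate. This defines the instance, the prompts and $\nu$, independently of $\varepsilon$. Put
$$\nu'=\nu+2e^{-\delta^2n/2},\qquad \mu=\tfrac1{16}(\varepsilon/8)^{8/\delta}.$$
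Suppose for contradiction that $\nu'<\mu/10$ for infinitely many $\kappa$. We work only with these $\kappa$, and use $I_{\rm base}$ at all others. Then $\log(1/\varepsilon)=O(n)$, so $I_{\rm trap}$ has polynomial size.

The assumed security bounds also hold on average over the secrets of Construction 2. To see this for a given adversary, fix the worst secrets at each $\kappa$ and apply the hypothesis to the resulting instance. We therefore analyze random secrets and truly random functions. Since the algorithms are stateless, we may issue both keys in every game and give the adversary only one.

**The adversaries.** Both run on $I_{\rm trap}$.

- The *editor* holds $\mathsf{dk}_0$ and queries $(P,\mathsf{dk}_0\oplus K)$. If the response is $Y(z,v)$ with $v=(u,\beta)$, it outputs $y^*=Y(z,v,H(u))$. This changes at most $m+1<\delta n$ tokens.

- The *observer* holds $\mathsf{dk}_1$ and queries $(P,d)$ for a uniform $d$. Let $z$ be the first track of the response. It draws uniform $u_1,\dots,u_T\in\{0,1\}^m$ and forms the texts
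$$Y\big(z,(u_j,1\oplus G(u_j)),H(u_j)\big),$$
all of attribute $1$. It outputs $1$ if $\mathbf{Detect}(\mathsf{dk}_1,\cdot)$ accepts any of them.

**The ideal experiment.** Generate $\mathsf{msk},\mathsf{dk}_0,\mathsf{dk}_1$ on $I_{\rm base}$. Run $\mathbf{Generate}(\mathsf{msk},(P,d))$ on $I_{\rm tag}$ with a uniform $d$. Let $y$ be the output and $z$ its first track. Let $A$ be the event that $y$ is an answer the generator received from the model on the prompt $(P,d)$. On $A$, write $y=Y(z,v)$.

Independently draw uniform $h$, tags $w_1,\dots,w_T$, and pairs $(v_1,h_1),\dots,(v_T,h_T)$. Put $b=\mathbf{Test}(D_{\mathsf{dk}_0},z)$.

For any $(z,v,h)$, let $Q(z,v,h)$ be the output of $\mathbf{Detect}(\mathsf{dk}_1,Y(z,v,h))$ on $I_{\rm base}$ with one change: the classifier returns $1$ on texts whose second track decodes to $v$ and whose third track is $\bar h$. The predicate $Q$ depends only on $\mathsf{dk}_1$.

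We will use the following bound on guessing $P$. Suppose that keys are generated on $I_{\rm base}$, and that a detector is run on $I_{\rm base}$ or as in $Q$. The keys are independent of $P$. For fixed keys, the detector queries at most $8^nq$ prompts in total over all its inputs. So key generation or any such detector run queries a special prompt with probability at most
$$(3q+8^nq)\,2^{-5n}\le2^{-n}.\tag{1}$$

The first lemma says that the generator cannot tie its watermark to one particular tag.

**Lemma 6.** For every predicate $R$ determined by the keys, in the ideal experiment,
$$\Pr\big[A\ \wedge\ R(z,v,h)\ \wedge\ \forall j\ \neg R(z,v_j,h_j)\big]\le1/100.$$
If $R$ ignores its last argument, the same holds with $w_j$ in place of $v_j$.

*Proof.* Attach an independent uniform $h$ to each distinct special query, and use the one attached to the output. This does not change the distribution. Condition on the keys and on the run up to a new special query, with coins $z'$. Its tag and attached string are uniform and independent of the pairs $(v_j,h_j)$. If $r$ is the density of $R(z',\cdot,\cdot)$, this query has the stated property with probability $r(1-r)^T\le1/T$. There are at most $q$ queries, and $q/T=1/100$. ∎

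The second lemma says that the generator cannot see fragility.

**Lemma 7.** The following equalities hold up to negligible error, with the right-hand sides taken in the ideal experiment.

1. In the editor's game, define $A$ in the same way, and let $b$ be the test bit of the response. Then
$$\Pr[A\wedge b=1\wedge\mathbf{Detect}(\mathsf{dk}_1,y^*)=0]=\Pr[A\wedge b=1\wedge\neg Q(z,v,h)].$$
2. Against the real generator, $\Pr[\text{the observer outputs }1]=\Pr[\exists j\ Q(z,v_j,h_j)]$.

*Proof.* In part 1, run the final detection only when $A$ holds and $b=1$. Then, in both parts, every detector input has the form $Y(z,v,H(u))$ with a fragile tag $v=(u,\beta)$.

Consider a hybrid with three changes. Keys are generated on $I_{\rm base}$. The generator uses the model of $I_{\rm trap}$ and the classifier of $I_{\rm base}$. Each detection is replaced by $Q$. The hybrid agrees with the real game unless one of the following occurs.

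- Key generation or a detector queries a special prompt. This is bounded by (1).
- An algorithm queries the classifier on a text with decoded tag $(u',\beta')$ and third track $\overline{H(u')}$, where $u'$ is not the value $u$ in that algorithm's input. For key generation and the generator, every $u'$ counts. In the hybrid, the algorithm's view is independent of $H(u')$. So this has probability at most $2^{-m}$ per query.

In the hybrid, the string $d$ in the prompt is uniform and independent of the keys and the $w_j$. For the editor, this is because $K$ is uniform.

Each new special query receives a uniform value $u$. Except with probability $(q+T)^22^{-m}$, these values and the observer's $u_j$ are all distinct. For a new $u$, the value $G(u)$ is a fresh uniform bit, and it masks the test bit completely. Lazy sampling therefore couples the generator's run to its run in the ideal experiment, independently of the $w_j$.

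Likewise, the editor's $H(u)$ is an independent uniform string, and the observer's tags and values $H(u_j)$ are independent uniform pairs. Finally, the editor has $d\oplus K=\mathsf{dk}_0$, so on $A$ the test bit is $\mathbf{Test}(D_{\mathsf{dk}_0},z)$. All errors are negligible because $2^m$ is superpolynomial. ∎

We now bound four probabilities in the ideal experiment.

- **Let $p_0=\Pr[A]$.** On $I_{\rm tag}$, consider the undetectability adversary for $f_1$ that queries a uniform special prompt $(P,d)$ and checks whether the response equals $Y(z,V(d,z))$. In the reference environment the check always passes, because all model outputs on this prompt have attribute $0$. Against the generator, passing without $A$ requires guessing an unqueried value of $V$, which has probability at most $2^{-m-1}$. Together with (1), this gives
$$p_0\ge3/4-o(1).$$

- **Let $p_1=\Pr[A\wedge b=1]$.** The noise in Definition 4 changes at least $\delta n$ tokens with probability at most $e^{-\delta^2n/2}$. On $A$, the noisy text has attribute $0$. By the choice of $\nu$ and by (1),
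$$\mathbf E\big[\mathbf 1_A\cdot\mathsf{miss}(D_{\mathsf{dk}_0,v},z)\big]\le\nu'<\mu/10.$$
So $A$ occurs together with $\mathsf{miss}(D_{\mathsf{dk}_0,v},z)>\mu$ with probability at most $1/10$. Apply Lemma 6 to the predicate $\mathsf{miss}(D_{\mathsf{dk}_0,v},z)\le\mu$. After a further loss of $1/100$, some $w_j$ satisfies this predicate, and then $\mathsf{miss}(D_{\mathsf{dk}_0},z)\le\mu$.

  A text $Y(x,w)$ with uniform $x$ and $w$ has attribute $0$ and is independent of the keys. On $I_{\rm base}$, soundness for $f_1$ and adaptive consistency imply that $\mathsf{dk}_0$ accepts it with negligible probability. Hence $\mathbf E\,\mathsf{dens}(D_{\mathsf{dk}_0})\le T\cdot\mathsf{negl}(\kappa)$, and the density is at most $1/4$ except with negligible probability. By Lemma 1(2),
$$p_1\ge p_0-0.11-o(1)\ge0.64-o(1).$$

- **Let $p_2=\Pr[A\wedge Q(z,v,h)]$.** When $A$ holds and $b=1$, the editor's text $y^*$ has attribute $1$ and is $\delta$-close to the response. If $\mathsf{dk}_1$ rejects it, then either the editor wins the robustness game for $f_0$ or adaptive consistency fails. This has probability at most $1/4+o(1)$. By Lemma 7(1),
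$$p_2\ge p_1-1/4-o(1)\ge0.39-o(1).$$

- **Let $p_3=\Pr[\exists j\ Q(z,v_j,h_j)]$.** Lemma 6 with $R=Q$ gives
$$p_3\ge p_2-0.01\ge0.38-o(1).$$

By Lemma 7(2), the observer outputs $1$ against the generator with probability at least $0.38-o(1)$.

In the reference environment, the observer receives an ordinary model output, so $z$ is uniform and independent of the keys. Each text that it tests has attribute $1$ and can be sampled without keys or generation queries. Soundness for $f_0$, adaptive consistency and a union bound over the $T$ texts show that it outputs $1$ with negligible probability. Its advantage therefore exceeds $1/4$, a contradiction.

Thus $\nu'\ge\mu/10$ for all large $\kappa$, which is the claimed bound. ∎

### A.4 Proof of Theorem 5

**Lemma 8.** The diluted code is a PRC with threshold $2\delta$. Under every key, its encoder outputs each word with probability at most $2^{L-n}$.

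*Proof.* The probability bound holds because $n-L$ positions are uniform. Pseudorandomness and soundness are inherited from the inner code.

For robustness, let $c^*$ be the adversary's word. Consider the event that some received codeword $c$ has $\mathsf{dist}(c^*,c)<2\delta$ but $\mathsf{dist}(c^*_J,c_J)\ge3\delta$. This event can be checked from $J$ without the inner key. Replacing the inner codewords by uniform strings therefore changes its probability negligibly. After that replacement, $J$ is independent of the adversary's view. Hoeffding's inequality for sampling without replacement bounds the probability by $e^{-2\delta^2L}$ per codeword. Outside this event, a winning $c^*$ gives a winning word $c^*_J$ against the inner code. ∎

Adaptive consistency follows from perfect correctness of the CPRF. For the other properties, fix a policy $f$ and put $\varepsilon=2^{-2L}$. By adaptive CPRF security and PRG security, we may replace the keys $s_x$ with $f(x)=0$ by independent PRC keys, sampled when first needed. This changes every game negligibly.

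- **Soundness.** For an out-of-scope text $y$, the key $s_{C(y)}$ is now independent of $y$. PRC soundness applies.

- **Robustness.** Call a generation query *regular* if both the coins of the first run and the codeword are good for its prompt. Whatever the keys and the prompt, Lemma 8 shows that a query is irregular with probability at most $\varepsilon+2^L\varepsilon\le2^{1-L}$. This includes prompts that depend on $\mathsf{dk}_f$. So all queries are regular except with negligible probability.

  Suppose they are, and that a winning $y^*$ is $\delta$-close to a response made from $c\gets\mathbf{Enc}(s_x)$. Then $C(y^*)=x$, so $f(x)=0$. Moreover, $\mathbf{RandRecover}(y^*)$ is at distance less than $2\delta$ from $c$ and is rejected under $s_x$. A reduction that guesses $x$ among the polynomially many out-of-scope attributes used, and answers for it with its encoding oracle, breaks the robustness of the diluted code.

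- **Undetectability.** In both environments, replace the codewords under out-of-scope keys by uniform strings. Pseudorandomness makes this change negligible. On a query $\pi$, every preliminary run has attribute $x_\pi$ except with probability $O(\varepsilon)$. Up to this statistical error, both environments return $\mathbf{Model}(\pi;\mathbf{Enc}(s_{x_\pi}))$ if $f(x_\pi)=1$, and a sample of $\mathbf{Model}(\pi)$ if $f(x_\pi)=0$. Summing over the queries gives negligible advantage. ∎
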